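\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{defi}{Definition}
\newtheorem{lem}[defi]{Lemma}
\newtheorem{prop}[defi]{Proposition}
\newtheorem{thm}[defi]{Theorem}
\newtheorem{cor}[defi]{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\Id}{Id}
\DeclareMathOperator{\KL}{KL}

\title{Estimating Successor States and All Value Functions:\\ The Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The successor matrix and the value function of a Markov reward process can be
estimated by solving the empirical process. Consider a process with $S$ states,
$E$ edges and horizon $H=1/(1-\gamma)$, observed through $t$ independent
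stationary transitions. Blier, Tallec and Ollivier bounded both estimation
errors by $H^2\sqrt{E/t}$, up to logarithmic factors.

We prove that the same estimator has error of order at most
$H^{3/2}\sqrt{(E+\log(1/\delta))/t}$ on the successor matrix and
$H^{3/2}\sqrt{(S+\log(1/\delta))/t}$ on the value function, with probability
$1-\delta$ and in stronger norms. The second bound holds for \emph{all bounded
rewards simultaneously}. There is no condition on the sample size or on the
smallest state probability. For $\gamma\geq 1/2$, these rates, capped at $H$,
are minimax optimal up to universal constants.

The upper bounds extend to non-stationary sampling, and to all policies at once.
They also hold along a single trajectory with no mixing assumption, when errors
are averaged over the visited states.
\end{abstract}

\tableofcontents

\section{Introduction, Overview of Results}

The \emph{successor matrix} of a Markov process with transition matrix $P$ and
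discount factor $\gamma$ is $M=(\Id-\gamma P)^{-1}$ \cite{dayan}. The value
function of a reward $R$ is $V=MR$. So one estimate of $M$ serves for every
reward, including rewards chosen after the data have been collected.

Blier, Tallec and Ollivier \cite{bto} study \emph{process estimation}, which sets
$\hat M=(\Id-\gamma\hat P)^{-1}$ and $\hat V=\hat M\hat R$ with $\hat P$ and
$\hat R$ the empirical averages. Their online algorithm SSIPE computes this
estimator, and their Bellman--Newton operator is derived from it. Their
convergence theorem \cite[Theorem~16]{bto} concerns a process with $S$ states,
$E$ edges and rewards bounded by $1$. Write $H=1/(1-\gamma)$. After $t$
independent transitions from a stationary distribution $\rho$, with probability
$1-\delta$,
\begin{equation}\label{eq:old}
\begin{aligned}
\norm{\hat M-M}_{\rho,\mathrm{TV}}&\leq 2\gamma H^2\sqrt{\frac{2E\log(2/\delta)}{t}},\\
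\sum_s\rho_s\,|\hat V(s)-V(s)|&\leq 3H^2\sqrt{\frac{2E\log(4S/\delta)}{t}}.
\end{aligned}
\end{equation}
Unlike most tabular bounds, these do not deteriorate when some states are very
rare. Here we keep this feature and find the optimal dependence on $H$, $S$, $E$
and $\delta$.

\paragraph{Overview of results.} All upper bounds are for the unmodified
estimator of \cite{bto}.

\begin{itemize}
\item For $M$, we replace $H^2$ with $H^{3/2}$, and the product
$E\log(1/\delta)$ with the sum $E+\log(1/\delta)$. For $V$, we also replace $E$
with $S$ and remove $\log S$. Both errors are controlled in mean square over
states (Theorem~\ref{thm:main}). The number of transitions sufficient to get $V$
within $\varepsilon$ goes from order
\[
\frac{H^4\,E\log(S/\delta)}{\varepsilon^2}
\qquad\text{to}\qquad
\frac{H^3\,(S+\log(1/\delta))}{\varepsilon^2}.
\]

\item The same number of transitions gives the value functions of all bounded
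rewards at once. In a dense process, this is $S$ times fewer transitions than
are needed to learn $M$ in total variation.

\item No estimator improves on either rate by more than a constant factor, at
any sample size (Theorem~\ref{thm:lower}). In the worst case, learning the value
of every reward therefore costs the same as learning the value of one.

\item The sampling distribution need not be stationary, at the price of a
concentrability coefficient. In a Markov decision process, the bounds hold for
all stationary policies simultaneously (Corollary~\ref{cor:policies}).

\item Independence is not needed. Along one trajectory of an arbitrary process,
from an arbitrary initial state, the same two rates hold for the mean error over
the visited states (Theorem~\ref{thm:traj}). No mixing time appears.
\end{itemize}

The proofs bound the value error by a variance-normalized Bellman gap
(Lemma~\ref{lem:gap}). This gap is the expectation of a test function whose
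empirical average is zero. The test function depends on the data, but it is a
quadratic polynomial in $3S+1$ parameters. We show that such families satisfy a
uniform Bernstein inequality with no logarithmic loss
(Proposition~\ref{prop:bernstein}).

\paragraph{Some related work on convergence rates.}
The exponent $3/2$ is well known when every state is sampled the same number $n$
of times \cite{azar,pw}. It comes from a bound on the total variance along a
trajectory, an idea that we also use. In that model, Zurek and Chen \cite{zurek}
obtain a sup-norm error of order $H^{3/2}\sqrt{\log(S/\delta)/n}$ for a fixed
reward, for every $n$. Here the counterpart of $n$ is $t\min_s\rho_s$, which can
be arbitrarily small. Even for uniform $\rho$, their bound has $S\log(S/\delta)$
where ours has $S+\log(1/\delta)$, and a union bound over rewards turns it into
$S(S+\log(1/\delta))$. Their norm is stronger, so neither result contains the
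other.

The $L^2(\rho)$ bounds for linear temporal difference learning in \cite{liwu}
also involve $1/\min_s\rho_s$ in the tabular case. Two other lines of work avoid
this quantity. Li et al.\ \cite{lishi} obtain a sample complexity proportional
to $SH^3$, up to logarithms, for pessimistic offline policy optimization under
concentrability. Mou and Qian \cite{mou} give instance-dependent bounds for the
plug-in value at one state, from independent complete episodes. Both treat a
fixed reward and a scalar criterion.

Variance-sensitive bounds on value errors in terms of a divergence between
transition kernels appear in \cite{wang}. In the same spirit, the rate for $M$
with independent data can also be assembled from the chain rule for the
Hellinger distance \cite{jayram,foster} and multinomial concentration
\cite{agrawal}. It is the easier half of Theorem~\ref{thm:main}. Such arguments
pay for estimating the whole kernel, so they give $E$ rather than $S$ for value
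functions.

For a single trajectory, \cite{duan} studies policy evaluation under a mixing
assumption. Without such an assumption, Sart \cite{sart} estimates the
transition kernel in a loss weighted by the visits, as we do. Bensimon,
Kontorovich and Wolfer \cite{bkw} estimate it in R\'enyi divergence rate, at
rate $E/t$ up to logarithms.

\section{Notation for Process Estimation}

The state space $\cS$ has $S$ elements. The transition matrix $P$ has $E\geq S$
nonzero entries, called edges. We fix $0<\gamma<1$ and $0<\delta<1$, and set
\[
H=\frac1{1-\gamma},\qquad \ell=\log\frac1\delta .
\]
At state $s$, the reward $r$ and the next state $s'\sim P_s$ are drawn from a
fixed joint law, whose expectation is denoted $\E_s$. We assume $|r|\leq1$; for
rewards bounded by $R_{\max}$, multiply the value errors by $R_{\max}$. We set
$R(s)=\E_s r$, $M=(\Id-\gamma P)^{-1}$ and $V=MR$.

Functions are column vectors, measures are row vectors, and $\mu(f)$ is the
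integral of $f$ under $\mu$. Products and inequalities between functions are
pointwise. The letters $K,K_1,K_2,c_0$ denote positive universal constants, and
$K$ may change from one occurrence to the next.

\paragraph{Data model.} We observe $t\geq1$ transitions $(s_i,r_i,s'_i)$. In the
\emph{independent model} they are i.i.d., and $s_i$ has some law $\rho$. In the
\emph{trajectory model} they are consecutive steps of the process: $s_1$ is
arbitrary and $s_{i+1}=s'_i$.

Let $n_s$ be the number of $i\leq t$ with $s_i=s$. We view $n$ as a measure and
set $\hat\rho=n/t$. The row $\hat P_s$ is the empirical law of the next states
observed from $s$, and $\hat R(s)$ is the average reward observed there. Both
are $0$ if $n_s=0$, as in \cite{bto}. Finally
$\hat M=(\Id-\gamma\hat P)^{-1}$ and $\hat V=\hat M\hat R$. The rows of $M$ and
$\hat M$ are nonnegative with sum at most $H$.

\paragraph{Norms.} For a probability distribution $\mu$ and a matrix $A$ with
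rows $A_s$, set
\[
\norm{A}_{\mu,p}=\Big(\sum_s\mu_s\norm{A_s}_1^p\Big)^{1/p},\qquad p=1,2 .
\]
For a function, seen as a matrix with one column, this is the $L^p(\mu)$ norm.
The total variation norm in \eqref{eq:old} satisfies
\[
\tfrac12\norm{A}_{\rho,1}\leq\norm{A}_{\rho,\mathrm{TV}}
\leq\norm{A}_{\rho,1}\leq\norm{A}_{\rho,2}.
\]
So upper bounds for $p=2$ and lower bounds for $p=1$ both apply to the errors in
\eqref{eq:old}.

\section{Normalized Bellman Gaps}\label{sec:tools}

This section states the tools behind the upper bounds. Proofs of all statements
are in the appendices, and Appendix~\ref{app:background} lists the classical
results that they use.

\subsection{From Bellman Gaps to Value Errors}

A candidate value function is easy to reject from data if its Bellman gap has a
large mean compared with its fluctuations. The following quantity measures this.

\begin{defi}[Normalized Bellman gap]\label{def:gap}
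Let $W$ be a function with $\norm{W}_\infty\leq H$. Its Bellman gap on a
transition is $\xi=r+\gamma W(s')-W(s)$, so that $|\xi|\leq 2H$. Let
$L\in[2\gamma H,2H]$ be any bound on $|\xi|$. Set
\[
b(s)=\E_s\xi,\qquad v(s)=\E_s\xi^2,\qquad
c=\frac{b}{v+L|b|},\qquad \kappa=cb=\frac{b^2}{v+L|b|},
\]
with $c=\kappa=0$ where $b=0$. We call $\kappa$ the \emph{normalized gap} of
$W$, and $g(s,r,s')=c(s)\,\xi$ its \emph{test function}.
\end{defi}

Since $|c|\leq1/L$ and $c^2v\leq cb$, the test function satisfies
\begin{equation}\label{eq:test}
|g|\leq1,\qquad \E_s\, g=\kappa(s),\qquad \E_s\, g^2\leq\kappa(s).
\end{equation}

For $B\subset\cS$, let $\phi_B(s)$ be the expectation of $\gamma^{\tau}$, where
$\tau\in\{0,1,\dots,\infty\}$ is the time at which the process started at $s$
first belongs to $B$.

\begin{lem}[Value errors from normalized gaps]\label{lem:gap}
In the setting of Definition~\ref{def:gap},
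\begin{equation}\label{eq:gap}
(W-V)^2\leq 9L^2\,M\kappa .
\end{equation}
More generally, for every $B\subset\cS$,
\begin{equation}\label{eq:gapB}
|W-V|\leq 2H\phi_B+3L\sqrt{M(\kappa\one_{B^c})}.
\end{equation}
\end{lem}

We apply this to two kinds of functions, which we call \emph{plug-in solutions}.
\begin{itemize}
\item The first is $W=\hat V$, with the actual reward and $L=2H$.
\item The second is $W=\hat Mf$ for $\norm{f}_\infty\leq1$, with the
deterministic reward $f(s)$, whose true value function is $Mf$. Here
$\xi=\gamma(W(s')-(\hat PW)(s))$, and we take $L=2\gamma H$.
\end{itemize}
The expectations in Definition~\ref{def:gap} are always over a fresh transition,
with $W$ held fixed. A plug-in solution solves the empirical Bellman equation,
so its test function satisfies
\begin{equation}\label{eq:zero}
\sum_{i:\,s_i=s}g(s_i,r_i,s'_i)=0\qquad\text{for every }s.
\end{equation}

\subsection{Two Ways to Bound Normalized Gaps}

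By \eqref{eq:test} and \eqref{eq:zero}, the gap $\kappa$ is the difference
between a true mean and an empirical mean. One way to bound it is to compare the
two distributions.

\begin{lem}[Relative entropy bound]\label{lem:kl}
Let $p$ and $q$ be probability distributions on a finite set. If $|g|\leq1$,
$q(g)=0$ and $p(g^2)\leq p(g)$, then $p(g)\leq4\KL(q\,\|\,p)$.
\end{lem}

This costs one degree of freedom per edge. To pay only for the states, we use
the algebraic form of the test functions.

\begin{prop}[Uniform Bernstein inequality for quadratic families]
\label{prop:bernstein}
Let $Z_1,\dots,Z_t$ be i.i.d.\ with law $\nu$ and empirical law $\hat\nu$. Let
$g_\theta(z)$ be a polynomial of degree at most $2$ in $\theta\in\R^d$,
$d\geq1$, whose coefficients are bounded measurable functions of $z$. Set
$\eta=K\sqrt{(d+\ell)/t}$. With probability at least $1-\delta$, every $\theta$
such that $\sup_z|g_\theta(z)|\leq1$ satisfies
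\[
|\hat\nu(g_\theta)-\nu(g_\theta)|\leq2\eta\sqrt{\nu(g_\theta^2)}+\eta^2 .
\]
\end{prop}

General uniform Bernstein inequalities such as \cite{maurer} have $d\log t$ in
place of $d$. A logarithm is unavoidable for arbitrary VC classes: $t$ uniform
points in $[0,1]$ leave an empty interval of length about $(\log t)/t$. It
disappears here because polynomial families keep a small metric entropy after
each function is divided by its norm.

\section{Optimal Rates from Independent Transitions}\label{sec:iid}

\subsection{Convergence Bounds for Process Estimation}

We allow any sampling distribution $\rho$, and measure errors under any
distribution $\mu$ of starting states. The two are linked by the usual
concentrability coefficient
\[
C_\mu=\max_s\frac{(\mu M)_s}{H\rho_s}\qquad(\text{with }0/0=0).
\]
If $\rho$ is stationary then $\rho M=H\rho$, so $C_\rho=1$. This is the setting
of \eqref{eq:old}.

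\begin{thm}[Sharp convergence bounds for process estimation]\label{thm:main}
In the independent model, with probability at least $1-\delta$, the following
hold for every distribution $\mu$ with $C_\mu<\infty$:
\begin{align}
\norm{\hat M-M}_{\mu,2}&\leq17\,\gamma H^{3/2}\sqrt{\frac{C_\mu(E+\ell)}{t}},
\label{eq:M}\\
\norm{\hat V-V}_{\mu,2}&\leq KH^{3/2}\sqrt{\frac{C_\mu(S+\ell)}{t}},
\label{eq:V}\\
\sup_{\norm{f}_\infty\leq1}\norm{\hat Mf-Mf}_{\mu,2}
&\leq KH^{3/2}\sqrt{\frac{C_\mu(S+\ell)}{t}}.
\label{eq:all}
\end{align}
\end{thm}

Up to constants, this gains at least a factor $\sqrt H$ over \eqref{eq:old} for
$M$, and at least a factor $\sqrt{HE/S}$ for $V$.

The bounds \eqref{eq:M} and \eqref{eq:all} differ by an order of quantifiers. In
\eqref{eq:M}, each starting state is tested against its own worst reward. In
\eqref{eq:all}, the reward is arbitrary and may depend on the data, but it is
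the same for all starting states. The second situation is the one met when
$\hat M$ is reused for a new task.

\subsection{Matching Lower Bounds}

Since all errors are at most $2H$, the rates above can be capped at order $H$.
With this cap they are optimal.

\begin{thm}[Minimax lower bounds]\label{thm:lower}
Let $\gamma\geq1/2$, $\delta\leq1/8$, $t\geq1$ and $4\leq S\leq E\leq S^2$.
Consider the independent model, and the processes with at most $S$ states and at
most $E$ edges for which $\rho$ is uniform and stationary.

For every estimator $\tilde M$, there is such a process for which, with
probability greater than $\delta$,
\[
\norm{\tilde M-M}_{\rho,1}\geq
c_0\min\Big(H,\;H^{3/2}\sqrt{\frac{E+\ell}{t}}\Big).
\]
For every estimator $\tilde V$, there is such a process for which, with
probability greater than $\delta$,
\[
\norm{\tilde V-V}_{\rho,1}\geq
c_0\min\Big(H,\;H^{3/2}\sqrt{\frac{S+\ell}{t}}\Big).
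\]
This holds even if the reward is deterministic and the estimator knows the
reward and the set of edges.
\end{thm}

\subsection{Multiple Policies}

Now consider a finite Markov decision process. We observe i.i.d.\ transitions
$(s,a,r,s')$ with $(s,a)\sim\rho$. A stationary, possibly randomized, policy
$\pi$ defines a process on state-action pairs with transition probabilities
$P(s'|s,a)\pi(a'|s')$. We estimate these by $\hat P(s'|s,a)\pi(a'|s')$. The value
functions of this process are the $Q$ functions of $\pi$.

\begin{cor}[All policies and all rewards at once]\label{cor:policies}
Let $S$ be the number of state-action pairs, and $E$ the number of triples with
$P(s'|s,a)>0$. With probability at least $1-\delta$, the bounds
\eqref{eq:M}--\eqref{eq:all} hold simultaneously for the state-action processes
of all stationary policies $\pi$, with $C_\mu$ computed from the successor
matrix of $\pi$.
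\end{cor}

In particular, the policy may be selected from the same data, separately for
each reward or goal.

\section{Process Estimation Along a Single Trajectory}\label{sec:traj}

\subsection{Convergence Bounds Without Mixing}

Without a mixing assumption, a trajectory may never reach a region that carries
half of the stationary mass. So errors cannot be controlled under the stationary
distribution. They can be controlled under the distribution $\hat\rho$ of
visited states.

\begin{thm}[Convergence bounds along one trajectory]\label{thm:traj}
Consider the trajectory model, with any transition matrix and any initial state.
With probability at least $1-\delta$,
\begin{equation}\label{eq:trajM}
\norm{\hat M-M}_{\hat\rho,1}\leq KH^{3/2}\sqrt{\frac{E+\ell}{t}}.
\end{equation}
With probability at least $1-\delta$,
\begin{equation}\label{eq:trajV}
\max\Big(\norm{\hat V-V}_{\hat\rho,1},\;
\sup_{\norm{f}_\infty\leq1}\norm{\hat Mf-Mf}_{\hat\rho,1}\Big)
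\leq12H^{3/2}\sqrt{\frac{S+\ell}{t}}.
\end{equation}
\end{thm}

The difficulty in \eqref{eq:trajM} is that the counts $n_s$ need not
concentrate, and a union bound over their values costs a logarithm. The proof
shows that states visited much less than $nM/H$ predicts are rarely reached. It
then handles the other states one binary digit of $nS/t$ at a time.

\subsection{Discussion: Scope of the Results}

All results are for finite state spaces. The constant $K$ in
Theorem~\ref{thm:main} comes from chaining and we have not computed it, so
\eqref{eq:old} may be numerically smaller on small problems. Optimality is
proved in the setting of \eqref{eq:old}, namely independent stationary sampling.
We claim no lower bound for the dependence on $C_\mu$ or for the trajectory
model. For trajectories we control the mean error, as in \eqref{eq:old}, and not
the mean square error.

\appendix

\section{Proofs for Section~\ref{sec:tools}: Normalized Bellman Gaps}

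\paragraph{Proof of Lemma~\ref{lem:gap}.}
We start with a version of the total variance bound of \cite{azar} that is valid
for an arbitrary $W$. We have $\xi+W(s)=(1-\gamma)(Hr)+\gamma W(s')$. By
convexity of the square, on every transition,
\begin{equation}\label{eq:square}
\xi^2\leq H+\gamma W(s')^2-W(s)^2-2W(s)\,\xi .
\end{equation}
Taking expectations gives $v\leq H-(\Id-\gamma P)(W^2)+2H|b|$. Set $u=M|b|$.
Applying the nonnegative matrix $M$ yields $Mv\leq H^2+2Hu$.

Since $b^2=\kappa\,(v+L|b|)$ and $L\leq2H$, the Cauchy--Schwarz inequality on
each row of $M$ gives
\begin{equation}\label{eq:cs}
u^2\leq(M\kappa)\;M(v+L|b|)\leq(M\kappa)\,(H^2+4Hu).
\end{equation}
Now $b=R-(\Id-\gamma P)W$, so $V-W=Mb$. Thus $e=|W-V|$ satisfies
$e\leq\min(u,2H)$. The map $x\mapsto x^2/(H^2+4Hx)$ is increasing on
$[0,\infty)$, so
\[
\frac{e^2}{9H^2}\leq\frac{e^2}{H^2+4He}\leq\frac{u^2}{H^2+4Hu}\leq M\kappa .
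\]
If $\gamma\geq1/2$ then $H\leq L$, and \eqref{eq:gap} follows. If $\gamma<1/2$
then $H<2$. In that case we use $v+L|b|\leq2L^2$ in the first inequality of
\eqref{eq:cs}, and get $e^2\leq u^2\leq4L^2M\kappa$. This proves \eqref{eq:gap}.

For \eqref{eq:gapB}, modify the process by making each $s\in B$ absorbing, with
reward $W(s)/H\in[-1,1]$. Let $M'$ and $V'$ be the new successor matrix and
value function. The Bellman gap of $W$ becomes $0$ on $B$ and is unchanged
elsewhere, so its normalized gap becomes $\kappa\one_{B^c}$. The two processes
agree until they hit $B$. Therefore $|V-V'|\leq2H\phi_B$ and
$M'(\kappa\one_{B^c})\leq M(\kappa\one_{B^c})$. Applying \eqref{eq:gap} to the
modified process proves \eqref{eq:gapB}. \qed

\paragraph{Proof of Lemma~\ref{lem:kl}.}
We use the variational inequality $\KL(q\|p)\geq q(h)-\log p(e^h)$ with
$h=-g/2$. Since $e^x\leq1+x+x^2$ for $|x|\leq1$,
\[
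\KL(q\|p)\geq-\log\big(1-\tfrac12p(g)+\tfrac14p(g^2)\big)
\geq\tfrac12p(g)-\tfrac14p(g^2)\geq\tfrac14p(g).\qquad\qed
\]

\paragraph{Proof of Proposition~\ref{prop:bernstein}.}
The inequalities below are non-strict and continuous in $\theta$. They can be
checked on rational $\theta$, so all events are measurable.

\emph{Step 1: entropy of a normalized polynomial image.}
Let $p\colon\R^d\to\R^t$ have polynomial coordinates of degree at most $4$, and
let
\[
T=\{p(\theta)/\norm{p(\theta)}_2:\ p(\theta)\neq0\}.
\]
We claim that if $N$ points of $T$ are at pairwise distances greater than
$u\in(0,2]$, then
\begin{equation}\label{eq:entropy}
N\leq(1100/u)^{2d}.
\end{equation}
The argument adapts Dudley's random sampling proof for VC classes \cite{dudley}.
Other covering bounds for polynomial images are given in \cite{kileel}. Here we
need a bound that does not depend on $t$.

Draw $m=d+\lceil(2\pi/u)\log N\rceil$ independent standard Gaussian vectors
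$G_j\in\R^t$. For unit vectors $z,z'$ at distance greater than $u$, the signs of
$\langle G_j,z\rangle$ and $\langle G_j,z'\rangle$ differ with probability
$\mathrm{angle}(z,z')/\pi\geq u/\pi$. Since $\binom N2e^{-mu/\pi}<1$, some choice
of the $G_j$ gives distinct sign vectors to the $N$ points. Normalization does
not affect signs, so the $m$ polynomials $\langle G_j,p(\theta)\rangle$ take at
least $N$ sign patterns. By Warren's theorem, $N\leq(32em/d)^d$.

Set $y=(\log N)/d$. Then
\[
m/d\leq2+2\pi y/u\leq4\pi(1+y/2)/u\leq4\pi e^{y/2}/u .
\]
Hence $e^{y}\leq128e\pi\,e^{y/2}/u$. Since $128e\pi<1100$, this proves
\eqref{eq:entropy}.

\emph{Step 2: random signs.}
Let $\epsilon$ be uniform on $\{\pm1\}^t$ and let $x>0$. By \eqref{eq:entropy},
the covering number of $T\cup\{0\}$ at scale $u$ is at most $1+(1100/u)^{2d}$.
So its entropy integral is at most $K\sqrt d$. By Dudley's inequality, with
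probability at least $1-2e^{-x}$,
\begin{equation}\label{eq:signs}
|\langle\epsilon,p(\theta)\rangle|\leq K_1\sqrt{d+x}\;\norm{p(\theta)}_2
\qquad\text{for all }\theta .
\end{equation}

\emph{Step 3: symmetrization.}
Let $h_\theta$ be either $g_\theta$ or $g_\theta^2$. Let $(Z'_i)$ be an
independent copy of the sample, with empirical law $\hat\nu'$. Set
$p(\theta)=(h_\theta(Z_i)-h_\theta(Z'_i))_{i\leq t}$. Exchanging $Z_i$ and $Z'_i$
changes the sign of the $i$-th coordinate of $p$ and preserves the joint law of
the two samples. Apply \eqref{eq:signs} conditionally on both samples, and use
this symmetry to remove $\epsilon$. With probability at least $1-2e^{-x}$ we get
\begin{equation}\label{eq:ghost}
|\hat\nu(h_\theta)-\hat\nu'(h_\theta)|\leq
K_1\sqrt{\frac{2(d+x)}t}\sqrt{\hat\nu(h_\theta^2)+\hat\nu'(h_\theta^2)}
\qquad\text{for all }\theta .
\end{equation}

Call the first sample \emph{good} if, conditionally on it, \eqref{eq:ghost}
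fails with probability at most $1/4$. By Markov's inequality, it is good with
probability at least $1-8e^{-x}$. Fix a good sample and any $\theta$. By the
Chebyshev and Markov inequalities, each of the conditions
\[
|\hat\nu'(h_\theta)-\nu(h_\theta)|\leq2\sqrt{\nu(h_\theta^2)/t},
\qquad \hat\nu'(h_\theta^2)\leq4\nu(h_\theta^2)
\]
fails with probability at most $1/4$. So some value of the second sample
satisfies both of them and \eqref{eq:ghost}. It follows that, on a good sample,
\begin{equation}\label{eq:selfnorm}
|\hat\nu(h_\theta)-\nu(h_\theta)|\leq
K_2\sqrt{\frac{d+x}t}\sqrt{\hat\nu(h_\theta^2)+\nu(h_\theta^2)}
\qquad\text{for all }\theta .
\end{equation}

\emph{Step 4: removing the empirical second moment.}
Take $x=\log(16/\delta)$, and choose the constant in $\eta$ so that
$\eta\geq K_2\sqrt{(d+x)/t}$. With probability at least $1-\delta$,
\eqref{eq:selfnorm} holds for both choices of $h_\theta$. Let $g=g_\theta$
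satisfy $|g|\leq1$. Since $g^4\leq g^2$,
\[
\hat\nu(g^2)-\nu(g^2)\leq\eta\sqrt{\hat\nu(g^2)+\nu(g^2)}
\leq\tfrac12\big(\eta^2+\hat\nu(g^2)+\nu(g^2)\big).
\]
So $\hat\nu(g^2)\leq3\nu(g^2)+\eta^2$. Then \eqref{eq:selfnorm} for $g$ gives
\[
|\hat\nu(g)-\nu(g)|\leq\eta\sqrt{4\nu(g^2)+\eta^2}
\leq2\eta\sqrt{\nu(g^2)}+\eta^2.\qquad\qed
\]

\section{Proofs for Section~\ref{sec:iid}: Independent Transitions}

\paragraph{Proof of Theorem~\ref{thm:main}.}
We prove \eqref{eq:M} on one event and \eqref{eq:V}--\eqref{eq:all} on another,
each of probability at least $1-\delta/2$. Neither event depends on $\mu$.
Recall that $\mu M\leq HC_\mu\rho$.

\emph{The successor matrix.}
Let $p$ be the law of the pair $(s,s')$ and $\hat p$ its empirical law. The
support of $p$ has at most $E$ points, so Agrawal's inequality gives
$\E\exp(\frac t2\KL(\hat p\|p))\leq2^{E-1}$. With probability at least
$1-\delta/2$, we thus have
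\begin{equation}\label{eq:klevent}
\KL(\hat p\|p)\leq2(E\log2+\ell)/t\leq2(E+\ell)/t .
\end{equation}

For $f\in\{\pm1\}^{\cS}$, let $\kappa_f$ and $g_f$ be the normalized gap and the
test function of the plug-in solution $\hat Mf$. The function $g_f$ depends only
on $(s,s')$. Set $\kappa^*=\max_f\kappa_f$. Since
$\norm{\hat M_s-M_s}_1=\max_f|(\hat Mf-Mf)(s)|$, the bound \eqref{eq:gap} with
$L=2\gamma H$ gives
\[
\norm{\hat M_s-M_s}_1^2\leq36\gamma^2H^2\,(M\kappa^*)(s).
\]

For each $s$, pick $f_s$ attaining the maximum in $\kappa^*(s)$, and set
$g^*(s,s')=g_{f_s}(s,s')$. Properties \eqref{eq:test} and \eqref{eq:zero} hold
state by state. Hence $|g^*|\leq1$, $\hat p(g^*)=0$ and
$p((g^*)^2)\leq p(g^*)=\rho(\kappa^*)$. By Lemma~\ref{lem:kl} and
\eqref{eq:klevent}, $\rho(\kappa^*)\leq8(E+\ell)/t$. Therefore
\[
\norm{\hat M-M}_{\mu,2}^2\leq36\gamma^2H^3C_\mu\,\rho(\kappa^*)
\leq288\gamma^2H^3C_\mu\frac{E+\ell}t .
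\]
Since $288<17^2$, this proves \eqref{eq:M}.

\emph{Value functions.}
Let $\nu$ be the law of $(s,r,s')$ on $\cS\times[-1,1]\times\cS$. Consider the
family
\begin{equation}\label{eq:family}
g_\theta(s,r,s')=c(s)\big(\beta r+w(s')\big)+w_0(s),
\qquad\theta=(c,w,w_0,\beta)\in\R^{3S+1}.
\end{equation}
It is quadratic in $\theta$. We work on the event of
Proposition~\ref{prop:bernstein} for this family, at confidence level
$1-\delta/2$, so that $\eta^2\leq K(S+\ell)/t$.

The test function $g$ of every plug-in solution belongs to \eqref{eq:family},
with $\beta=1$ for $\hat V$ and $\beta=0$ for $\hat Mf$. By \eqref{eq:test} and
\eqref{eq:zero}, it satisfies $|g|\leq1$, $\hat\nu(g)=0$ and
$\nu(g^2)\leq\nu(g)=\rho(\kappa)$. So
$\rho(\kappa)\leq2\eta\sqrt{\rho(\kappa)}+\eta^2$, which implies
$\rho(\kappa)\leq(1+\sqrt2)^2\eta^2\leq6\eta^2$. By \eqref{eq:gap}, the squared
$L^2(\mu)$ error of this plug-in solution is at most
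\[
36H^2\,\mu M\kappa\leq36H^3C_\mu\,\rho(\kappa)\leq216H^3C_\mu\eta^2 .
\]
This proves \eqref{eq:V} and \eqref{eq:all}. \qed

\paragraph{Proof of Theorem~\ref{thm:lower}.}
We use standard $2\times2$ block perturbations of a uniform kernel, as for
instance in \cite{bkw}. We slow them down so that the process waits about $H$
steps between moves, as in \cite{azar}.

\emph{The family.}
Let $m=\lfloor S/4\rfloor\geq S/8$. For the bound on $V$, take $k=1$. For the
bound on $M$, take $k=\min(m,\lfloor E/(4m)\rfloor)\geq1$. Set $D=mk$. In the
first case $D\geq S/8$. In the second case $D\geq\min(S^2/64,E/8)\geq E/64$.

The states are the pairs $(i,\sigma)\in(\mathbb Z/m\mathbb Z)\times\{\pm1\}$,
and the reward is $R(i,\sigma)=\sigma$. Set
\[
\alpha=\min\Big(\frac12,\ \sqrt{\frac{H\max(D,12\ell)}{288\,t}}\Big),
\qquad \lambda=\frac{1-\gamma}{\gamma}\leq\min\Big(1,\frac2H\Big).
\]
For $\omega\in\{\pm1\}^{m\times k}$, let $Q_\omega$ be the matrix whose nonzero
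entries are
\[
Q_\omega\big((i,\sigma),(i+j,\sigma')\big)
=\frac{1+\alpha\,\sigma\sigma'\omega_{ij}}{2k},\qquad 0\leq j<k,
\]
and let $P_\omega=(1-\lambda)\Id+\lambda Q_\omega$. Both matrices are doubly
stochastic, so the uniform distribution $\rho$ is stationary. There are
$2m\leq S$ states and $4mk\leq E$ edges, and the edges do not depend on
$\omega$. The choice of $\lambda$ gives
\[
M_\omega=H\,(2\Id-Q_\omega)^{-1}.
\]

\emph{Separation.}
Suppose $\omega$ and $\omega'$ differ in $h\geq D/4$ coordinates. Then
$\norm{Q_\omega-Q_{\omega'}}_{\rho,1}=2\alpha h/D\geq\alpha/2$. Moreover
\[
H(Q_\omega-Q_{\omega'})=(2\Id-Q_{\omega'})(M_\omega-M_{\omega'})(2\Id-Q_\omega).
\]
For uniform $\rho$, multiplying on either side by a doubly stochastic matrix
does not increase $\norm{\cdot}_{\rho,1}$. Hence
$\norm{M_\omega-M_{\omega'}}_{\rho,1}\geq H\alpha/18$.

When $k=1$ we have $V_\omega(i,\sigma)=H\sigma/(2-\alpha\omega_{i0})$, so
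\[
\norm{V_\omega-V_{\omega'}}_{\rho,1}=\frac hD\,\frac{2H\alpha}{4-\alpha^2}
\geq\frac{H\alpha}8 .
\]
In both cases, an estimate with error less than $H\alpha/36$ identifies $\omega$
within any set of sign vectors at pairwise Hamming distance at least $D/4$.

\emph{Information.}
The relative entropy between corresponding rows of $Q_\omega$ and $Q_{\omega'}$
is at most $\alpha\log\frac{1+\alpha}{1-\alpha}\leq3\alpha^2$. By joint
convexity, it is at most $3\lambda\alpha^2$ for the rows of $P_\omega$ and
$P_{\omega'}$. So the relative entropy between the laws of the two samples is at
most
\[
6t\alpha^2/H\leq\max(D/48,\ \ell/4).
\]

Suppose first that $D\geq12\ell$. Then $D>24$ because $\ell\geq\log8$. Take at
least $e^{D/8}$ sign vectors at pairwise distance at least $D/4$. By Fano's
inequality, any test errs, for one of them, with probability at least
$1-(D/48+\log2)/(D/8)>1/2>\delta$.

Suppose now that $D<12\ell$. Take two opposite sign vectors. Any test errs, for
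one of them, with probability at least $e^{-\ell/4}/4=\delta^{1/4}/4$. This
exceeds $\delta$ because $\delta\leq1/8$.

So for some $\omega$, the error is at least $H\alpha/36$ with probability
greater than $\delta$. The definition of $\alpha$ and the lower bounds on $D$
give the two statements. \qed

\paragraph{Proof of Corollary~\ref{cor:policies}.}
Lemma~\ref{lem:gap} applies to the state-action process of each policy $\pi$.
The test function $g$ of a plug-in solution now depends on the next action $a'$,
which is not observed. Replace it with its average $\bar g$ over
$a'\sim\pi(\cdot|s')$. By Jensen's inequality, $\bar g$ still satisfies
\eqref{eq:test}. The empirical Bellman equation of $\pi$ gives \eqref{eq:zero}
for $\bar g$ at each pair $(s,a)$. Finally, $\bar g$ has the form
$c(s,a)(\beta r+w(s'))+w_0(s,a)$, with $\beta=0$ for the solutions $\hat Mf$.

This is one quadratic family with at most $3S+1$ parameters, common to all
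policies. So the event of Proposition~\ref{prop:bernstein} does not depend on
$\pi$. Neither does the event \eqref{eq:klevent}, written for the law of
$(s,a,s')$. On these two events, the proof of Theorem~\ref{thm:main} applies to
every $\pi$, with $\bar g$ in place of $g$. \qed

\section{Proofs for Section~\ref{sec:traj}: A Single Trajectory}

\subsection{Value Functions}

\paragraph{Proof of \eqref{eq:trajV}.}
Set $y=2S+\ell$. We prove the bound $8H^{3/2}\sqrt{y/t}$, which implies
\eqref{eq:trajV} because $8\sqrt2<12$. If $t<16Hy$, this bound exceeds $2H$ and
there is nothing to prove. So assume $t\geq16Hy$.

We first treat the actual reward. Let $\xi_i=r_i+\gamma V(s_{i+1})-V(s_i)$ be
the Bellman gaps of the true value function. They are martingale differences
bounded by $2H$. Set $\hat b=\hat R+\gamma\hat PV-V$ and $e=|\hat V-V|\leq2H$.
Since $\hat V-V=\hat b+\gamma\hat P(\hat V-V)$, we have
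$e\leq|\hat b|+\gamma\hat Pe$. Along a trajectory,
$n\hat P=n-\one_{s_1}+\one_{s_{t+1}}$. Hence
$n(e)\leq n(|\hat b|)+\gamma n(e)+2H$, that is,
\begin{equation}\label{eq:flow}
\frac{n(e)}H\leq n(|\hat b|)+2H
=\max_{\sigma\in\{\pm1\}^{\cS}}\sum_{i=1}^t\sigma(s_i)\xi_i+2H .
\end{equation}
Summing \eqref{eq:square} along the trajectory, with $W=V$, gives
\begin{equation}\label{eq:pathvar}
\sum_i\xi_i^2\leq Ht+H^2-2\sum_iV(s_i)\xi_i .
\end{equation}

Fix $\sigma$. Set $\lambda=\sqrt{y/(4Ht)}\leq1/(8H)$ and
$c=\lambda\sigma-8\lambda^2V$. Then $|c|\leq2\lambda$ and
$|c(s_i)\xi_i|\leq1/2$. The positive random variable $\prod_i(1+c(s_i)\xi_i)$
has mean $1$, so its logarithm is at most $y$ with probability at least
$1-\exp(-y)$. We have $\log(1+x)\geq x-x^2$ for $|x|\leq1/2$. On this event,
\eqref{eq:pathvar} therefore gives
\[
y\geq\sum_ic(s_i)\xi_i-4\lambda^2\sum_i\xi_i^2
\geq\lambda\sum_i\sigma(s_i)\xi_i-4\lambda^2(Ht+H^2),
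\]
because the two terms in $\sum_iV(s_i)\xi_i$ cancel. Thus
\[
\sum_i\sigma(s_i)\xi_i\leq(4+2H/t)\sqrt{Hty}\leq5\sqrt{Hty}.
\]
Also $2H\leq\sqrt{Hty}$. If the last display holds for every $\sigma$, then
\eqref{eq:flow} gives $\norm{\hat V-V}_{\hat\rho,1}\leq6H^{3/2}\sqrt{y/t}$.

The same argument applies to each deterministic reward $f\in\{\pm1\}^{\cS}$.
Counting the actual reward, there are $2^S(2^S+1)\leq\exp(2S)$ choices of a sign
vector and a reward. So all these bounds hold together with probability at least
$1-\delta$. They extend to all $f\in[-1,1]^{\cS}$ by convexity of
$f\mapsto\norm{(\hat M-M)f}_{\hat\rho,1}$. \qed

\subsection{The Successor Matrix}

\begin{lem}[Undersampled states are rarely reached]\label{lem:cover}
In the trajectory model, let $B=\{s:\ n_s\leq(nM)_s/(6H)\}$. With probability at
least $1-\delta/2$, we have $n(\phi_B)\leq9H(S+\ell)$.
\end{lem}

\begin{proof}
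First fix a deterministic set $A\subset\cS$. Write $\phi=\phi_A$ and
$q=(\Id-\gamma P)\phi$. Outside $A$ we have $q=0$. On $A$ we have $\phi=1$ and
$q=1-\gamma P\phi\geq1/H$. Set $w=2-\phi\in[1,2]$. We claim that
\begin{equation}\label{eq:drift}
\log\frac{w}{Pw}\geq\frac{P\phi-\phi}{w}\geq\frac{\phi}{2H}-\frac32q .
\end{equation}
The first inequality is $\log x\geq1-1/x$. The second holds outside $A$ because
there $P\phi-\phi=(1/\gamma-1)\phi\geq\phi/H$. It holds on $A$ because there
$w=1$ and $P\phi-1\geq-q\geq\frac1{2H}-\frac32q$.

The Donsker--Varadhan martingale $\prod_{i\leq t}w(s_{i+1})/(Pw)(s_i)$ has mean
$1$. It is at least $\frac12\prod_{i\leq t}(w/Pw)(s_i)$. Apply Markov's
inequality with failure probability $2^{-S-1}\delta$, and take a union bound over
the $2^S$ sets $A$. By \eqref{eq:drift}, with probability at least $1-\delta/2$,
every $A$ satisfies
\[
\frac{n(\phi)}{2H}-\frac32\,n(q)\leq(S+2)\log2+\ell .
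\]
Now take $A=B$. Since $q$ is nonnegative and supported on $B$, we have
$n(q)\leq nMq/(6H)=n(\phi)/(6H)$. Hence
$n(\phi)\leq4H((S+2)\log2+\ell)\leq9H(S+\ell)$.
\end{proof}

\paragraph{Proof of \eqref{eq:trajM}.}
Let $B$ be as in Lemma~\ref{lem:cover}. It contains every unvisited state. Set
$\chi(s)=\KL(\hat P_s\|P_s)$ for $s\notin B$, and $\chi=0$ on $B$.

\emph{Step 1: reduction to relative entropies.}
By \eqref{eq:test}, \eqref{eq:zero} and Lemma~\ref{lem:kl} applied to each row,
the normalized gap of every plug-in solution $\hat Mf$ satisfies
$\kappa\one_{B^c}\leq4\chi$. Apply \eqref{eq:gapB} and take the supremum over
$f$. This gives
\begin{equation}\label{eq:trajsplit}
t\,\norm{\hat M-M}_{\hat\rho,1}\leq2H\,n(\phi_B)+12H\,n\big(\sqrt{M\chi}\big).
\end{equation}
On the event of Lemma~\ref{lem:cover},
\begin{equation}\label{eq:first}
n(\phi_B)\leq\min\big(t,\,9H(S+\ell)\big)\leq3\sqrt{Ht(E+\ell)} .
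\end{equation}

\emph{Step 2: a bound for deterministic counts.}
We generate the trajectory in the usual way from independent stacks. Each state
$s$ carries an infinite i.i.d.\ sequence with law $P_s$, and the $j$-th visit to
$s$ uses its $j$-th entry as the next state. Let $\hat P_s^{(j)}$ be the
empirical law of the first $j$ entries, so that $\hat P_s=\hat P_s^{(n_s)}$ when
$n_s\geq1$. For $m\geq1$, set
\[
Y_s(m)=\sup_{j\geq m}\KL(\hat P_s^{(j)}\|P_s).
\]
The sequence $(\hat P_s^{(j)})_j$ is a reverse martingale, and
$\exp(\frac m4\KL(\cdot\|P_s))$ is convex. Let $d_s\geq1$ be the number of edges
leaving $s$. Doob's $L^2$ maximal inequality and Agrawal's inequality give
\[
\E\,e^{mY_s(m)/2}\leq4\,\E\,e^{m\KL(\hat P_s^{(m)}\|P_s)/2}
\leq2^{d_s+1}\leq4^{d_s}.
\]
The stacks are independent. So, for any deterministic positive integers $(m_s)$,
\begin{equation}\label{eq:stacks}
\E\exp\Big(\frac12\sum_sm_sY_s(m_s)\Big)\leq4^E .
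\end{equation}

\emph{Step 3: one binary digit at a time.}
For $k\geq0$, let $\mathcal N_k$ be the set of measures $2^{-k}(t/S)\,z$, where
$z$ is a vector of nonnegative integers indexed by $\cS$ with sum at most $S$.
This set has $\binom{2S}{S}\leq4^S$ elements, each of mass at most $2^{-k}t$.
For $\mu\in\mathcal N_k$, define
\[
m^\mu_s=\big\lfloor(\mu M)_s/(6H)\big\rfloor+1 .
\]
Apply Markov's inequality to \eqref{eq:stacks} for each pair $(k,\mu)$, with
failure probability $4^{-S}2^{-k-2}\delta$. With probability at least
$1-\delta/2$, for all $k\geq0$ and all $\mu\in\mathcal N_k$,
\begin{equation}\label{eq:union}
\sum_sm^\mu_sY_s(m^\mu_s)\leq2\big((E+S)\log4+(k+2)\log2+\ell\big)
\leq9(k+1)(E+\ell).
\end{equation}

Expand each number $n_sS/t$ in base $2$. The integer parts sum to at most $S$,
and so do the digits at each later position. This writes $n=\sum_{k\geq0}\mu_k$
with $\mu_k\in\mathcal N_k$ and $\mu_k\leq n$.

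If $s\notin B$, then $n_s>(nM)_s/(6H)\geq(\mu_kM)_s/(6H)$. Since $n_s$ is an
integer, $n_s\geq m_s^{\mu_k}$. Hence $\chi(s)\leq Y_s(m_s^{\mu_k})$ for every
state $s$. Also $(\mu_kM)_s\leq6Hm_s^{\mu_k}$. So \eqref{eq:union} gives
\[
\mu_kM\chi\leq54H(k+1)(E+\ell).
\]
By the Cauchy--Schwarz inequality for each $\mu_k$,
\[
n\big(\sqrt{M\chi}\big)=\sum_{k\geq0}\mu_k\big(\sqrt{M\chi}\big)
\leq\sqrt{54Ht(E+\ell)}\;\sum_{k\geq0}\sqrt{(k+1)2^{-k}} .
\]
The series converges. Together with \eqref{eq:trajsplit} and \eqref{eq:first},
this proves \eqref{eq:trajM} with probability at least $1-\delta$. \qed

\section{Background on the Classical Results Used}\label{app:background}

\paragraph{Agrawal's inequality \cite{agrawal}.}
Let $\hat p$ be the empirical law of $m$ independent samples from a distribution
$p$ on $d$ points. For $0\leq\lambda<1$,
$\E\exp(\lambda m\KL(\hat p\|p))\leq(1-\lambda)^{-(d-1)}$. We use $\lambda=1/2$.

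\paragraph{Warren's theorem \cite{warren}, \cite[Corollary~2.1]{gj}.}
A family of $m\geq d$ real polynomials in $d$ variables, of degree at most
$\Delta\geq1$, takes at most $(8e\Delta m/d)^d$ sign patterns in $\{-1,0,1\}^m$.

\paragraph{Dudley's inequality \cite[Theorem~8.1.6]{vershynin}.}
Let $T$ be a subset of the Euclidean unit ball of $\R^t$ that contains $0$, with
covering numbers $N(T,u)$. Let $\epsilon$ be uniform on $\{\pm1\}^t$. For $x>0$,
with probability at least $1-2e^{-x}$,
\[
\sup_{z\in T}|\langle\epsilon,z\rangle|\leq
K\Big(\int_0^2\sqrt{\log N(T,u)}\,\mathrm du+\sqrt x\Big).
\]

\paragraph{Testing bounds \cite[Chapter~2]{tsybakov}.}
Suppose $N\geq2$ probability laws have pairwise relative entropies at most
$\beta$. Under one of these laws, any test between them errs with probability at
least $1-(\beta+\log2)/\log N$ (Fano's inequality). For $N=2$, the same holds
with the bound $e^{-\beta}/4$.

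\paragraph{The Gilbert--Varshamov bound.}
The cube $\{\pm1\}^D$ contains at least $e^{D/8}$ points at pairwise Hamming
distance at least $D/4$. Indeed, by Hoeffding's inequality a ball of radius
$D/4$ holds at most a fraction $e^{-D/8}$ of the cube, so the points can be
chosen greedily.

\end{document}
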